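# How Much Must Be Remembered When Coupling Into and From the Past

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wilson showed that coupling from the past with i.i.d. random maps can be run from a read-once source of randomness. He asked whether coupling into and from the past (dominated CFTP) has a read-once version with finite expected running time. We study this question for algorithms that use the chains through black-box subroutines, whose coins they can neither choose nor replay. With memory for a bounded number of states the answer is no. This holds even when the coupling is monotone, the reference chain is reversible and geometrically ergodic, and the coalescence time $T$ has exponential tails. We then determine how much memory finite expected time requires in the worst case. A finite moment of order $p>1$ for $T$ allows a finite moment of order $p^2$ for the peak memory, and no more. An exponential tail for $T$ allows a doubly exponential tail for the memory, and no more. For finite chains with $T\le K$ and $\mathbb E T^p\le2$, the optimal worst-case expected time with $n$ words of memory, for $n$ above an absolute constant, is of order $1+K/n^p$.

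## 1 Introduction

Coupling from the past (CFTP), due to Propp and Wilson (1996), looks at its random coins more than once. Wilson (2000) showed that this can be avoided when the random maps are i.i.d. His read-once CFTP holds a few states at a time and loses only a constant factor in speed.

Independence fails in *coupling into and from the past* (CIAFTP), also called dominated CFTP (Kendall, 1998; Kendall and Møller, 2000). There the maps are driven by a reference Markov chain, whose path is generated backwards in time and then used forwards. Storing everything gives a read-once algorithm whose memory is proportional to the coalescence time $T$. Wilson gave a read-once algorithm that holds only a few states and counters, but its expected running time can be infinite. He left open whether it could be made finite.

We show that no general method achieves this with bounded memory, and we find the price in memory.

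The model is defined in §2. A *scheme* is an instance of CIAFTP. A *sampler* uses a scheme through the usual subroutines, each of which draws its own fresh coins. It is *perfect* if its output has exactly the target distribution. Its running time $\tau$ is the number of subroutine calls. Its peak memory $M$ is measured in words, a word being enough to hold a state, a bounding set, or a counter. A scheme is *path-determined* if its maps are functions of the transitions of the reference chain.

**Main Result:** *In this black-box model the following hold, where $\Phi(t)$ is either $t^p$ with $p>1$ or $e^{\lambda t}$ with $\lambda>0$.*

1. *There is a monotone scheme, with a reversible geometrically ergodic reference chain and $\mathbb E(5/4)^T<\infty$, on which every perfect sampler with bounded memory has $\mathbb E\tau=\infty$. Indeed every perfect sampler with $\mathbb E\tau<\infty$ has $\mathbb E\exp(12^M)=\infty$.*

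2. *There is a sampler, depending only on $\Phi$, that is perfect for every scheme, and that has $\mathbb E\tau<\infty$ and $\mathbb E\,\Phi(\Phi(M/2))<\infty$ whenever $\mathbb E\Phi(T)<\infty$. If only path-determined schemes are considered, $M/2$ may be replaced by $M$.*

3. *For every positive, nondecreasing, unbounded function $\omega$, there is a monotone path-determined scheme with $\mathbb E\Phi(T)<\infty$ on which every perfect sampler with $\mathbb E\tau<\infty$ has*
$$\mathbb E\,\Phi\big(\omega(M)\,\Phi(M)\big)=\infty.$$

4. *Fix $p>1$, and consider the finite schemes with $T\le K$ and $\mathbb ET^p\le2$. Let the integer $n$ exceed an absolute constant. Among samplers that are perfect and have $M\le n$ on all these schemes, the best worst-case value of $\mathbb E\tau$ is $\Theta_p(1+K/n^p)$.*

In parts 1 and 3, "every sampler" means every computer program, or every member of any other countable family fixed in advance. Some such convention is needed, since an arbitrary rule could have the entire scheme built into it.

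The lower bounds count bits, so they apply however the stored states are compressed or combined. They concern general methods, and do not rule out constructions that exploit a particular model, such as Wilson's for point processes.

Part 1 shows that independence cannot be dropped from Wilson's theorem. With re-readable coins, CIAFTP runs in $O(1)$ words and $O(T^2)$ calls, by recomputing each reference state from time $0$ whenever it is needed. On the scheme of part 1, no read-once sampler matches this within constant factors.

We set up the model and discuss earlier work in §2. In §3 we give a sampler that keeps only a short piece of the reference path, and in §4 we analyze it. In §5 we construct schemes whose paths cannot be retraced. These give part 1 in §6, and the remaining lower bounds in §7.

## 2 Background on coupling into and from the past

### Schemes

A scheme has a stationary *reference chain* $(X_t)_{t\in\mathbb Z}$ and random maps $f_t$ of a *target space* $\Omega$. Given the reference path the maps are independent, and the law of $f_t$ depends only on $(X_t,X_{t+1})$. We take the state spaces to be countable.

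Coalescence is detected with nonempty bounding sets. A map $f$ updates a set $S$ to a set $f[S]\supseteq f(S)$, and each reference state $x$ has a set $C(x)$ of compatible target states. We make the usual funnelling assumptions:
$$f[\{y\}]=\{f(y)\},\qquad S\subseteq S'\Rightarrow f[S]\subseteq f[S'],\qquad f_t[C(X_t)]\subseteq C(X_{t+1}).$$

For $s<t$, the window $[s,t]$ is *coalescent* if $f_{t-1}[\cdots f_s[C(X_s)]\cdots]$ is a singleton. By funnelling, any window containing a coalescent window is coalescent.

Let $T$ be the least $t\ge1$ for which $[-t,0]$ is coalescent. We require $T<\infty$ almost surely. All coalescent windows ending at $0$ give the same state $Y$, and its law $\pi$ is the target distribution. By stationarity, a fixed window of length $t$ fails to be coalescent with probability $\Pr[T>t]$. In particular, the length of the shortest coalescent window *starting* at a given time has the same law as $T$.

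### Read-once samplers

States and bounding sets have binary names from a prefix-free code. The set $\{y\}$ has the same name as $y$, and the name of a set shows whether it is a singleton. There are five subroutines.

- Draw() returns a stationary reference state.
- Forward($x$) takes a step of the reference chain.
- Reverse($x$) takes a step of its time reversal.
- Compatible($x$) returns $C(x)$.
- Update($x,x';S_1,S_2,S_3$) draws a map given the transition $(x,x')$, and applies it to up to three sets.

Every call uses fresh coins. A call with an invalid name or an impossible transition returns an error.

Between calls, a sampler retains a binary string, its memory, which is initially empty. In each step it either halts with an output, or makes a call and rewrites its memory. It may use the old memory, the answer, the step number, fresh coins of its own, and unlimited computation within the step.

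After $t$ calls, the *word length* is the larger of $\log_2(t+1)$ and the length of the longest name returned so far. We define $M$ as the supremum, over the run, of the length of the memory divided by the word length.

### Earlier work

Ordinary CFTP essentially requires uniform ergodicity (Foss and Tweedie, 1998). CIAFTP reaches, in principle, all geometrically ergodic chains (Kendall, 2004) and some slower ones (Connor and Kendall, 2007). With re-readable coins, its storage can be reduced by checkpointing (Fill, 1998).

Wilson's read-once CIAFTP draws a length $k$ with some probability $p_k$, and then spends $1/p_k$ trials on average rebuilding a history of that length. Each possible length therefore adds one trial to the expected cost. The same divergence occurs in rejection methods for regenerative processes (Asmussen, Glynn and Thorisson, 1992; Blanchet and Meng, 2007). Lee, Doucet and Łatuszyński (2014) discuss it, and avoid it under a known uniform minorization. These divergences concern particular procedures. We know of no earlier memory lower bound for CIAFTP.

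Our samplers build on Wilson's idea of regenerating discarded history by rejection. Cheng, Huang and Wu (2026) also combine checkpoints with rejection, to simulate machines that reread each coin a bounded number of times. Their running time bound is exponential in the space used.

Our lower bounds borrow two devices from complexity theory. One is the random naming of states, as in the generic model of Shoup (1997). The other is a union bound over memory contents, as in Borodin and Cook (1982).

## 3 Coupling with a short stored path

The sampler works backwards through blocks of time. It keeps the reference states of the two earliest blocks, and regenerates everything else when needed. It never stores or revisits a map. Regeneration is expensive, but it is attempted only after a whole stored block has failed to coalesce, and the rarity of this failure pays for it.

Fix block lengths $1=b_1\le b_2\le\cdots$. Put $L_j=b_1+\cdots+b_j$ and $L_0=L_{-1}=0$. Block $j$ is the window $[-L_j,-L_{j-1}]$. Figure 1 gives the procedure.

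```
TwoBlockCIAFTP()
  New := PathEndingAt(Draw(), b[1])
  U := Compatible(First(New));  UpdateAlong(New; U)
  if Singleton(U) return U
  for j := 1, 2, 3, ...                              /* round j */
    Old := New
    New := PathEndingAt(First(Old), b[j+1])
    U0 := Compatible(First(New));  UpdateAlong(New; U0)
    repeat                                           /* first loop */
      U1 := U0;  S1 := Compatible(First(Old))
      UpdateAlong(Old; U1, S1)
    until not Singleton(S1)
    repeat                                           /* second loop */
      U := U1;  S := S1;  x := Last(Old)
      R := Compatible(x);  Failed := false
      for i := 1 to L[j-1]
        x' := Forward(x);  Update(x, x'; U, S, R);  x := x'
        if Singleton(R) { Failed := true;  break }
    until not Failed
    if Singleton(U0) or Singleton(S) return U
```

**Figure 1.** PathEndingAt($x,b$) builds a path of $b$ steps ending at $x$ by calling Reverse. UpdateAlong calls Update on each transition of a stored path, in forward order. Both update operations overwrite their set arguments.

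To see that the sampler is perfect, consider the stationary scheme. Let $\xi_j$ be the reference path on block $j$, including both endpoints. Define
$$N_j=\{\text{block $j$ is not coalescent}\},\qquad W_j=\{T>L_j\},\qquad A_j=N_j\cap W_{j-1}.$$
Funnelling gives $A_{j+1}\subseteq W_j\subseteq A_j$. Also $\Pr[A_j]\to0$.

Given $\xi_j$, three things are independent: the history before block $j$, the maps within it, and the history after it. The event $N_j$ depends on the second, and $W_{j-1}$ on the third. Write
$$q(\xi)=\Pr[N_j\mid\xi_j=\xi],\qquad h(\xi)=\Pr[W_{j-1}\mid\xi_j=\xi].$$
We claim that
$$\Pr[\text{round $j$ is reached with Old}=\xi]=\Pr[\xi_j=\xi,\ A_j]=\Pr[\xi_j=\xi]\,q(\xi)h(\xi).\tag{1}$$

This holds for $j=1$ because $A_1=N_1$. Suppose it holds for $j$. Then $q$ and $h$ are almost surely positive at the stored path, so both loops terminate.

Round $j$ generates block $j+1$ from its law given $\xi_j$. The first loop generates the maps of block $j$ conditioned on $N_j$. The second loop generates the history from then until time $0$, conditioned on $W_{j-1}$. By conditional independence, the accepted pieces form a history on $[-L_{j+1},0]$ whose sub-probability law is the stationary law restricted to $A_j$.

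For this history, U0 is a singleton exactly when $N_{j+1}$ fails, and S is a singleton exactly when $W_j$ fails. So the sampler continues exactly on $A_{j+1}$, which proves (1) for $j+1$. On $A_j\setminus A_{j+1}$ the window $[-L_{j+1},0]$ is coalescent, and the sampler returns $Y$. The output therefore equals $y$ with probability
$$\Pr[Y=y,\ A_1^c]+\sum_{j\ge1}\Pr[Y=y,\ A_j\setminus A_{j+1}]=\pi(y).$$

## 4 Performance of the sampler

### Expected running time

The initial lines make $4$ calls. Outside its two loops, round $j$ makes at most $3b_{j+1}$ calls, and it is reached with probability at most $\Pr[T>L_{j-1}]$.

Given Old $=\xi$, the first loop costs at most $2b_j/q(\xi)$ on average. By (1), its contribution to $\mathbb E\tau$ is at most
$$2b_j\,\mathbb Eh(\xi_j)=2b_j\Pr[T>L_{j-1}].$$

Let $T^+$ be the length of the shortest coalescent window starting at $-L_{j-1}$. One attempt of the second loop costs at most $3\mathbb E[T^+\mid\xi_j=\xi]$ on average, and succeeds with probability $h(\xi)$. By Wald's identity, (1), and conditional independence, this loop contributes at most
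$$3\,\mathbb E\big[q(\xi_j)\,\mathbb E[T^+\mid\xi_j]\big]=3\,\mathbb E[T^+;N_j].$$
Since $T^+$ has the law of $T$, and $\Pr[N_j]=\Pr[T>b_j]$,
$$\mathbb E[T^+;N_j]\le b_j\Pr[N_j]+\mathbb E(T^+-b_j)_+=\mathbb E[T;\,T>b_j].$$

Suppose $b_{j+1}\le\gamma b_j$ for all $j$. Since $\sum_i b_i\Pr[T>L_i]\le\mathbb ET$, we have $\sum_j b_{j+1}\Pr[T>L_{j-1}]\le\gamma+\gamma^2\mathbb ET$. Adding the contributions gives
$$\mathbb E\tau\le14\gamma^2\,\mathbb ET+3\sum_j\mathbb E[T;\,T>b_j],\tag{2}$$
where the sum need only include those $j$ with $\Pr[T>L_{j-1}]>0$.

### Memory

Let $J$ be the last round, with $J=0$ if there is none. The sampler holds two paths and a bounded number of other names and counters. So for an absolute constant $n_0$,
$$M\le2b_{J+1}+n_0.\tag{3}$$
Since $\Pr[J\ge j]\le\Pr[T>L_{j-1}]$, the variable $L_{J-1}$ is stochastically dominated by $T$.

### Choosing the block lengths

*Polynomial moments.* Take $b_j=\lceil j^{1/(p-1)}\rceil$. At most $T^{p-1}$ indices have $b_j<T$, so (2) gives $\mathbb E\tau=O_p(\mathbb ET^p)$. Also $b_{j+1}^p=O_p(1+L_{j-1})$. Hence $M^p=O_p(1+L_{J-1})$, and $\mathbb EM^{p^2}=O_p(\mathbb ET^p)$. This proves part 2 for $\Phi(t)=t^p$, where the factor $1/2$ is immaterial.

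*Exponential moments.* Let $\kappa=e^{\lambda(2+n_0/2)}$, and use each length $b=1,2,\dots$ exactly $\lceil\kappa e^{\lambda b}/b\rceil$ times. Then $O_\lambda(e^{\lambda T}/T)$ indices have $b_j<T$, so $\mathbb E\tau=O_\lambda(\mathbb Ee^{\lambda T})$. If $b_{J+1}=b\ge3$, all blocks of length $b-2$ have index at most $J-1$. By (3),
$$e^{\lambda M/2}\le\kappa e^{\lambda(b-2)}\le L_{J-1}.$$
Otherwise $M\le4+n_0$. Thus $\mathbb E\Phi(T)<\infty$ implies $\mathbb E\Phi(\Phi(M/2))<\infty$.

*Fixed memory.* Suppose $T\le K$, $\mathbb ET^p\le2$ and $n\ge2n_0+4$. Put $b=\lfloor(n-n_0)/2\rfloor\ge n/4$ and $b_j=\min(2^{j-1},b)$. Then $M\le n$. The $j$th summand in (2) is at most $2b_j^{1-p}$. The terms with $b_j<b$ sum to $O_p(1)$, and at most $1+K/b$ further terms are needed. So $\mathbb E\tau=O_p(1+K/n^p)$, which is the upper bound in part 4.

### Path-determined schemes

It remains to remove the factor $2$ when $\Phi(t)=e^{\lambda t}$ and the path determines the maps. In this case we can slide a single stored window back one step at a time. For a large constant $\kappa\ge\max(1,1/\lambda)$, put
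$$a_k=\lfloor\lambda^{-1}\log\max(1,k/\kappa)\rfloor.$$
Then $a_0=0$ and $a_k\le a_{k+1}\le a_k+1$.

Round $k\ge0$ begins with a stored path $\xi=(X_{-k},\dots,X_{-k+a_k})$, which for $k=0$ comes from Draw(). It has three steps.

1. Generate $X_{-k-1}$ by Reverse. Start $U=C(X_{-k-1})$ at time $-k-1$ and $S=C(X_{-k})$ at time $-k$, and carry both to the end of the stored path.
2. Continue to time $0$ using Forward. If an update makes $S$ a singleton, discard this continuation and repeat step 2.
3. If $U$ is a singleton, return it. Otherwise keep the earliest $a_{k+1}+1$ stored states and go to round $k+1$.

Suppose that $\xi$ has its stationary law restricted to $\{T>k\}$, as it does for $k=0$. Given $\xi$, this event depends only on the continuation. So steps 1 and 2 produce a history on $[-k-1,0]$ with the stationary law restricted to $\{T>k\}$. Step 3 returns $Y$ on $\{T=k+1\}$, and otherwise restores the hypothesis for $k+1$. The sampler is therefore perfect, and its last round $J$ has the law of $T-1$.

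Let $T^+$ now be measured from time $-k$, and let $h(\xi)=\Pr[T>k\mid\xi]$. Because $\xi$ determines its own maps, $h(\xi)>0$ implies $T^+>a_k$. An attempt in step 2 then makes at most $2(T^+-a_k)$ calls. The factor $1/h(\xi)$ from Wald's identity cancels as before, so
$$\mathbb E\tau\le1+\sum_{k\ge0}\Big((a_k+4)\Pr[T>k]+2\,\mathbb E(T-a_k)_+\Big).$$
The first terms sum to $O(\mathbb ET^2)$. For the second terms,
$$\sum_k(T-a_k)_+=\sum_{i=0}^{T-1}\#\{k:a_k\le i\}=O_\lambda(\kappa e^{\lambda T}).$$
Thus $\mathbb E\tau<\infty$. Finally $M\le a_J+O(1)$, so for $\kappa$ large enough $e^{\lambda M}\le\max(\kappa,J)$. This gives $\mathbb E\Phi(\Phi(M))<\infty$ and completes part 2.

## 5 Schemes whose paths cannot be retraced

Our examples contain a rare transition at the end of a long corridor. The transition affects the target for a long time, so its consequences are much more likely under $\pi$ than the transition itself. A sampler that searches forwards finds it too seldom. A sampler that works backwards finds it often enough, but sees the corridor in the wrong order and has to remember it. This section makes the last assertion precise.

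### The construction

A *skeleton* is an irreducible positive recurrent chain, with kernel $P$ and stationary law $\rho$. Its states are a *hub* $o$ and the members of disjoint finite *petals* $G_1,G_2,\dots$, of which there may be just one. It never steps from one petal to another, and it never holds still except at the hub.

Each petal comes with integers $m_j\ge2$ and $Q_j\ge1$, and a number $\alpha_j\in(0,1]$. Put $\delta_j=\big(\alpha_j/(10j^2Q_j)\big)^2$. We require
$$\rho(o)\ge\tfrac12,\qquad 8Q_j\sum_{i>j}\rho(G_i)\le\delta_j.\tag{4}$$

*The reference chain.* Choose primes $V_1\le V_2\le\cdots$ with $V_j\ge72Q_j^2/\delta_j$. Dimensions $d_j\ge2$ will be fixed after Lemma 2. We omit the subscript $j$ when it is clear.

The *labels* of petal $j$ are the nonzero vectors in $\mathbb F_V^d$. Two labels are *adjacent* if their dot product is $1$. Every label has $V^{d-1}$ neighbors, and two distinct labels have at most $V^{d-2}$ common neighbors.

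The reference states are $o$ and the pairs $(s,u)$, where $s$ is in a petal and $u$ is a label of that petal. We say that $(s,u)$ lies *over* $s$. The first coordinate follows the skeleton. The label is drawn uniformly on leaving the hub, and moves to a uniform neighbor at each step within a petal.

Adjacency is symmetric and regular, so the stationary law is $\rho$ with a uniform label. For the same reason, the time reversal is obtained by applying this recipe to the reversed skeleton.

*The target chain.* The target follows the reference chain and records how the current excursion began. The space $\Omega$ consists of $\hat o$, $\bot$, $\top$, and the *tokens* $\langle x,e\rangle$. Here $x$ is a reference state in some petal, and $e$ is a skeleton state of the same petal.

A transition into $o$ maps all of $\Omega$ to $\hat o$. Any other transition $(x,x')$ acts as follows.

- If $x=o$ and $x'$ lies over $e$, then $\hat o\mapsto\langle x',e\rangle$.
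- If $x\ne o$, then $\langle x,e\rangle\mapsto\langle x',e\rangle$ for each $e$.
- The state $\top$ is fixed, and all remaining states go to $\bot$.

Let $\bot$ be least and $\top$ greatest, with the other states incomparable. Every map is then monotone.

The bounding sets are the singletons and the interval $[\bot,\top]=\Omega$. Put $C(o)=\{\hat o\}$ and $C(x)=\Omega$ for $x\ne o$. Let $f[\Omega]=\Omega$, except that a transition into $o$ gives $\{\hat o\}$.

This is a monotone path-determined scheme. Its coalescence time $T$ is the time since the last visit to the hub, or $1$ if $X_0=o$. When $X_0\ne o$, we have $Y=\langle X_0,e\rangle$, where $e$ is the first skeleton state of the current excursion.

*Names.* Give $o,\hat o,\bot,\top,\Omega$ four-bit names beginning with $0$. Petal $j$ has at most $2|G_j|^2V^d$ reference states and tokens together. Let $\ell_j$ be least with $2^{\ell_j}\ge4|G_j|^2V^{d+1}$. Name these objects by a uniformly random injection into the strings consisting of $1^j0$ followed by $\ell_j$ bits. Do this independently for each petal. The names of petal $j$ have length $w_j=j+1+\ell_j$.

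The whole *naming* $\sigma$ is chosen once, and is part of the scheme. We write $\Pr_\sigma$ and $\mathbb E_\sigma$ when it is held fixed.

### What a sampler can do

Fix a sampler and a petal $j$. An *accident* is any of the following.

- An *escape*: a call returns a name from a later petal.
- A *guess*: the sampler submits or outputs a valid name, from petal $j$ or later, that no earlier call has returned.
- A *collision*: a call returns a reference state of petal $j$ whose label equals that of a previously returned state of this petal, or is adjacent to the label of such a state other than the call's argument.

**Lemma 1.** *Averaged over the naming, a run of at most $N\ge1$ calls has an accident with probability at most $2N\sum_{i>j}\rho(G_i)+9N^2/V$. For $N\le2Q$ this is at most $\delta$.*

*Proof.* We may assume $V\ge5N$, since otherwise the first bound exceeds $1$. We bound the chance that the first accident is of each kind.

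A first escape must come from Draw or from a step at the hub. By stationarity, each such call escapes with probability at most $\sum_{i>j}\rho(G_i)/\rho(o)$.

For guesses, reveal the naming only as it is needed. At most $6N$ strings are submitted or output, and at most $3N$ are returned. For every petal $i\ge j$, at least half of the $2^{\ell_i}$ strings therefore remain unexamined. A new string is valid with conditional probability at most $1/V_i\le1/V$. Guesses contribute at most $6N/V$.

A new label equals a given earlier label with probability at most $V^{1-d}\le1/V$. It is adjacent to a given earlier label, other than that of the argument, with probability at most $2/V$. This holds both for a uniform label and for a uniform neighbor. Collisions contribute at most $3N^2/V$.

The last assertion follows from (4) and the choice of $V$. ∎

From now on we watch only the first $Q$ calls, together with the output if $\tau\le Q$. A *recall* occurs if, for some $t<Q$, both of the following hold.

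- The memory after call $t$ has at most $(m-1)w$ bits.
- There are $m$ distinct reference states of petal $j$, each returned by one of the calls $1,\dots,t$ and submitted in one of the calls $t+1,\dots,Q$.

**Lemma 2.** *For every naming and every sampler, a recall has probability at most*
$$Q\,2^{(m-1)w+1}\big(5Q^2V^{1-d}\big)^m.$$

*Proof.* Fix $t$ and a string $\mu$. Let $\Lambda$ be the set of strings that the sampler would submit in calls $t+1,\dots,Q$ if its memory after call $t$ were $\mu$. Then $|\Lambda|\le5Q$. With the naming fixed, $\Lambda$ depends only on coins tossed after step $t$, so it is independent of the first $t$ steps. This is where we use the read-once assumption.

Whatever has happened before, a call returns any given reference state of petal $j$ with probability at most $V^{1-d}$. Given $\Lambda$, the chance that $m$ of the first $t$ calls return such states with names in $\Lambda$ is therefore at most $\binom Qm(5QV^{1-d})^m$. Now sum over $t$, and over the fewer than $2^{(m-1)w+1}$ strings $\mu$ of length at most $(m-1)w$. ∎

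Since $2^w\le2^{j+4}|G_j|^2V^{d+1}$, this bound is at most $V^{-d}$ times a quantity independent of $d$. We choose $d_1,d_2,\dots$ in turn, so large that the bound is at most $\delta_j$, and that $w_j$ exceeds both $\log_2(Q_j+1)$ and all earlier name lengths.

**Lemma 3.** *Suppose that $M\le m-1$, that there is no accident or recall, and that the sampler outputs a token $\langle x,e\rangle$ of petal $j$ within $Q$ calls. Then there is a path $x_1,\dots,x_l=x$ of possible reference transitions within petal $j$, with $x_1$ over $e$, such that for $m\le i<l$ the state $x_{i+1}$ was returned by Forward$(x_i)$ or Reverse$(x_i)$.*

*Proof.* There is no guess, so the token was returned by some call. The first such call was an Update, applied either to $\hat o$ or to a previously returned token with the same $e$. Tracing back gives a path $x_0=o,x_1,\dots,x_l=x$ and times $t_1<\cdots<t_l$. Call $t_i$ submits $(x_{i-1},x_i)$, and is the first to return $\langle x_i,e\rangle$. These times are distinct, so the $x_i$ are distinct.

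For $i\ge1$, the state $x_i$ was returned exactly once, say at time $\theta_i<t_i$. Consecutive states have adjacent labels. As there is no collision, whichever of the two was returned later came from a call on the other.

Forward and Reverse take a single argument, so no interior $\theta_i$ exceeds both of its neighbors. Hence, for some $s$,
$$\theta_1>\cdots>\theta_s<\theta_{s+1}<\cdots<\theta_l.$$
For $i\ge s$, the state $x_{i+1}$ came from a call on $x_i$.

The states $x_1,\dots,x_s$ were all returned by time $\theta_1$, and all submitted after it. There is no escape, so the word length is at most $w$, and the memory at time $\theta_1$ has at most $(m-1)w$ bits. Since there is no recall, $s<m$. ∎

Let $\eta_j(\sigma)$ be the probability, for the naming $\sigma$, of an accident or a recall for petal $j$. By Lemmas 1 and 2,
$$\mathbb E\,\eta_j\le2\delta_j\le\frac{\alpha_j}{50j^2}.\tag{5}$$
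Thus $\sum_j\eta_j/\alpha_j<\infty$ for almost every naming. Almost every naming therefore has $\eta_j=o(\alpha_j)$ for all samplers in our countable family at once.

## 6 Bounded memory is not enough

We prove part 1. The skeleton is the random walk on a weighted graph, so the reference chain is reversible.

The hub has a loop of weight $1$. Take integers $2\le m_1<m_2<\cdots$. For petal $j$, put $m=m_j$, $k=11^m$ and $\phi=2^{-m}$. The petal consists of two paths, $c_1,\dots,c_m$ and $v_1,\dots,v_k$, and we write $c_0=v_0=o$. The edges $c_{i-1}c_i$ and $v_{i-1}v_i$ have weight $\phi4^{-i}$. A *bridge* of weight $\phi4^{-k-1}$ joins $c_m$ to $v_k$.

Let $\epsilon=P(c_m,v_k)$, so that $4^{-k}\le\epsilon\le4^{m-k-1}$. Set
$$Q=\lceil1/\epsilon\rceil,\qquad\alpha=\tfrac13\,\epsilon\,(11/10)^m.$$
The edges of a petal have total weight at most $2\phi/3$, so the weighted degrees of all vertices sum to at most $2$. Hence $\rho(o)\ge1/2$ and $\rho(G_j)\le2\phi$. Condition (4) holds if $m_j$ grows fast enough.

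*Ergodicity.* Let $H(o)=1$ and $H(c_i)=H(v_i)=2^i$. At every petal state other than $c_m$, the function $H$ halves with probability $4/5$, and otherwise at most doubles. At $c_m$,
$$PH\le2^{m-1}+\epsilon2^k\le\tfrac34\,2^m.$$
So $PH\le\frac45H$ away from the hub, and $PH(o)\le2$.

The same inequalities hold for the labeled chain, which is irreducible and aperiodic. For such a chain, a geometric drift inequality outside a single state implies geometric ergodicity (Meyn and Tweedie, 1993, Theorem 15.0.1).

Stopped at the hub, $(5/4)^tH(X_t)$ is a supermartingale. Also $\sum_s\rho(s)H(s)<\infty$. By reversibility, the time since the last visit to the hub has the law of the hitting time from stationarity. It follows that $\mathbb E(5/4)^T<\infty$.

*What must be output.* Call $\langle x,c_1\rangle$ a *prize* if $x$ lies over one of the states $v_i$ of petal $j$. The $\pi$-probability of a prize is $\rho(o)$ times the expected time spent at prizes during one excursion from the hub.

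We have $\rho(o)P(o,c_1)\ge\phi/8$. From $c_1$, the walk goes straight to $c_m$ and crosses the bridge with probability $5^{1-m}\epsilon$. By gambler's ruin, it then reaches the hub without recrossing with probability at least $3/4$. On the way it spends at least $k$ steps at prizes. Therefore
$$\pi(\text{prize})\ge\frac\phi8\cdot5^{1-m}\epsilon\cdot\frac{3k}4\ge\alpha.$$

*What can be found.* A path within the petal from $c_1$ to some $v_i$ crosses the bridge, at a step $x_i\to x_{i+1}$ with $i\ge m$. So under the hypotheses of Lemma 3, a prize requires a Forward or Reverse call that moves from over $c_m$ to over $v_k$. Each call does this with conditional probability at most $\epsilon$. The chance that it ever happens is at most $\epsilon\,\mathbb E_\sigma\tau$.

By Markov's inequality, also $\Pr_\sigma[\tau>Q]\le\epsilon\,\mathbb E_\sigma\tau$. A sampler that is perfect for the naming $\sigma$ must therefore satisfy
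$$\alpha\le2\epsilon\,\mathbb E_\sigma\tau+\Pr\nolimits_\sigma[M>m-1]+\eta_j.$$

Fix a naming with $\eta_j=o(\alpha_j)$ for every sampler, and suppose that $\mathbb E_\sigma\tau<\infty$. Since $\epsilon/\alpha\to0$, for all large $j$ we get
$$\Pr\nolimits_\sigma[M>m-1]\ge\alpha/2\ge4^{-11^m}.$$
Thus $M$ is unbounded. Moreover $\mathbb E_\sigma\exp(12^M)\ge\exp(12^{m-1})\,4^{-11^m}$ for all large $j$, and the right side tends to infinity. This proves part 1.

*Remark:* Exactness was used only to ensure that prizes are output with probability at least $\alpha$. The conclusion also holds for any sampler whose output law is at least a positive constant times $\pi$.

## 7 Matching lower bounds

To match §4 we make forward search more expensive. The sampler will have to take $r$ steps before it learns whether the rare transition occurred.

### Petals with a hidden fork

A petal now has integer parameters $m,r,k$ and probabilities $\phi,\epsilon$. From the hub, the skeleton enters the corridor $c_1\to\cdots\to c_m$ with probability $\phi$. It then takes one of two tracks:
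$$c_m\to g_1\to\cdots\to g_r\to v_1\to\cdots\to v_k\to o\qquad\text{with probability }\epsilon,$$
$$c_m\to z_1\to\cdots\to z_r\to o\qquad\text{with probability }1-\epsilon.$$
The hub holds with probability $1-\sum_j\phi_j$. We have
$$\rho(G_j)=\rho(o)\,\phi\,(m+r+\epsilon k),$$
and the petal contributes at most
$$\phi\sum_{t=1}^{m+r}\Phi(t)+\phi\epsilon\sum_{t=1}^{m+r+k}\Phi(t)\tag{6}$$
to $\mathbb E\Phi(T)$.

Set $Q=\lceil r/\epsilon\rceil$ and $\alpha=\phi\epsilon k/2$, and assume (4). Define prizes as in §6. Then $\pi(\text{prize})=\rho(o)\phi\epsilon k\ge\alpha$.

**Lemma 4.** *For each sampler there are functions $\zeta_j(\sigma)\ge0$, with $\mathbb E\zeta_j\le\alpha_j/(2j^2)$, such that whenever the sampler is perfect for the naming $\sigma$,*
$$\alpha\le\frac{2\epsilon}r\,\mathbb E_\sigma\tau+\Pr\nolimits_\sigma[M>m-1]+\zeta_j(\sigma).\tag{7}$$

*Proof.* Consider a run without accidents. A *trial* is a Forward call on a state over $c_m$. It is *lucky* if it returns a state over $g_1$. Say that states over $g_i$ and $z_i$ have *position* $i$.

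The *family* of a trial contains the state that the trial returns. Recursively, it also contains every state with a position that is returned by Forward or Reverse on a member. Families are disjoint, and each lies on a single track.

A trial is *completed* when its family first acquires a member at position $r$. By then it has at least $r$ members, each returned by a separate call. So there are at most $\tau/r$ completions.

Under the hypotheses of Lemma 3, a prize requires a lucky completion. Indeed, $x_{m+1}$ lies over $g_1$ and came from a call on $x_m$, which must have been Forward. The states $x_{m+1},\dots,x_{m+r}$ then belong to the family of that trial.

Within the first $Q$ calls, let
$$D=\#\{\text{lucky completions}\}-\epsilon\,\#\{\text{completions}\},$$
with $D=0$ if there is an accident. Put $\Delta(\sigma)=\mathbb E_\sigma D$. The probability of a lucky completion with no accident is at most $\epsilon\,\mathbb E_\sigma\tau/r+|\Delta|$. Also $\Pr_\sigma[\tau>Q]\le\epsilon\,\mathbb E_\sigma\tau/r$. So (7) holds with $\zeta_j=\eta_j+|\Delta|$, and it remains to bound $\mathbb E|\Delta|$.

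We compare the subroutines with an idealized version. This version treats the hub and the earlier petals faithfully, and stops at an escape. It rejects any name for petal $j$ or later that it has not issued. In petal $j$ it uses no labels, and keeps a forest instead:

- Each reference state that it returns is a new vertex, with a skeleton state drawn according to the true probabilities. The vertex is joined to the call's argument if that argument is in the petal.
- A transition within the petal is accepted exactly when its two vertices are joined and the skeleton permits it.
- Tokens are updated by the rules of §5. Each new vertex or token receives a uniformly random name, of the right form, that has not yet appeared.

Reveal the random naming only as needed, as in Lemma 1, and give both versions the same skeleton moves and the same new names. They then agree until the first accident.

In the idealized version, no answer depends on the track of a trial until that trial is completed. Before completion, all members have position less than $r$. Forward and Reverse on them return fresh names from petal $j$, and Compatible returns $\Omega$. No transition between a member and the hub is possible. Every forest neighbor of a member either belongs to the same family or lies over $c_m$. So the answers of Update depend on the forest and the positions, but not on the track.

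We may therefore toss the coin for each trial at the moment of its completion. Whether a call completes a trial is determined before that call is answered. Hence the number of lucky completions, minus $\epsilon$ times the number of completions, is a martingale in the idealized version.

Now run the sampler twice, with the same naming and independent coins, stopping each run after at most $Q$ calls. Let $D$ and $D'$ be the resulting values, so that $\mathbb E\Delta^2=\mathbb E[DD']$. Regard the two runs as one run of at most $2Q$ calls, and couple it to the idealized version.

The martingale increments over the two runs are each bounded by $Q$ in absolute value, and their product has mean zero. They equal $D$ and $D'$ unless the first run, the second run, or the combined run has an accident. By Lemma 1 this has probability at most $3\delta$. Hence
$$\mathbb E\Delta^2\le6Q^2\delta,\qquad\mathbb E|\Delta|\le3Q\sqrt\delta=\frac{3\alpha}{10j^2}.$$
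Together with (5), this gives the bound on $\mathbb E\zeta_j$. ∎

### The tail of the memory

We prove part 3. For petal $j$, with $m=m_j$ still to be chosen, put
$$k=\lceil2j^3\Phi(m)\rceil,\qquad\phi=\frac1{j^2\,r\,\Phi(m)},$$
where
$$(r,\epsilon)=\begin{cases}\big(m,\ (m/k)^{p+1}\big)&\text{if }\Phi(t)=t^p,\\[2pt] \big(1,\ e^{-\lambda k}\big)&\text{if }\Phi(t)=e^{\lambda t}.\end{cases}$$

In the polynomial case $2m\le k$, so (6) is at most
$$\phi(2m)^{p+1}+\phi\epsilon(2k)^{p+1}=2^{p+2}/j^2.$$
In the exponential case, (6) is $O_\lambda\big(\phi e^{\lambda m}+\phi\epsilon e^{\lambda(m+k)}\big)=O_\lambda(j^{-2})$. In both cases $\mathbb E\Phi(T)<\infty$.

For fixed $j$, the quantity $\phi(m+r+\epsilon k)$ tends to $0$ as $m\to\infty$. We can therefore choose $m_j$ growing so fast that $\sum_j\phi_j<1$, that (4) holds, and that $\omega(m_j-1)\ge j^6$.

By Lemma 4, almost every naming has $\zeta_j=o(\alpha_j)$ for every sampler in the countable family. Fix such a naming, and a perfect sampler with $\mathbb E_\sigma\tau<\infty$. Since $\phi kr\ge2j$, the first term on the right of (7) is at most $2\alpha\,\mathbb E_\sigma\tau/j$. So $\Pr_\sigma[M>m-1]\ge\alpha/2$ for all large $j$, and for these $j$,
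$$\mathbb E_\sigma\,\Phi\big(\omega(M)\Phi(M)\big)\ge\frac\alpha2\,\Phi\big(j^6\,\Phi(m-1)\big).$$

In the polynomial case $\alpha=1/(2j^2k^p)$, and the right side is at least a positive constant times $j^{3p-2}$. In the exponential case $\alpha\ge je^{-\lambda k}$, and $j^6\Phi(m-1)\ge k$ for large $j$, so the right side is at least $j/2$. Letting $j\to\infty$ proves part 3.

### Finite state spaces

We prove the lower bound in part 4. Put $m=r=n+1$.

Suppose first that $K<4m$. Then $K/n^p\le8$, and it suffices to show that $\tau\ge1$ almost surely. A sampler that sometimes halts without a call outputs some fixed string with positive probability on every scheme. It cannot then be perfect for all of them.

Now suppose that $K\ge4m$. Use a single petal, with
$$k=K-2m,\qquad\phi=\tfrac12(2m)^{-p-1},\qquad\epsilon=(m/K)^{p+1}.$$
The scheme is finite and has $T\le K$. By (6),
$$\mathbb ET^p\le1+\phi(2m)^{p+1}+\phi\epsilon K^{p+1}\le2.$$
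Also $\phi(2m+\epsilon k)\le1$, so (4) holds.

Given a sampler that is perfect with $M\le n$ on the whole class, choose a naming with $\zeta_1\le\alpha/2$. Then (7) gives
$$\mathbb E_\sigma\tau\ge\frac{r\alpha}{4\epsilon}=\frac{\phi kr}8\ge\frac{K}{2^{p+6}(n+1)^p}.$$
This completes the proof of the main result.

## 8 Summary and open problems

For black-box samplers, the passage from i.i.d. maps to Markov-driven maps changes what read-once randomness can do. Bounded memory no longer suffices for finite expected time. It is also unnecessary to store the whole path. For powers above one and for exponentials, a $\Phi$-moment of the coalescence time gives a $\Phi\circ\Phi$-moment of the memory, up to a factor $2$ in $M$, and in the worst case nothing stronger.

Three questions remain.

- For exponential tails, our bounds agree on path-determined schemes. Is the factor $2$ needed when the maps have coins of their own that cannot be stored?
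- The examples in §7 are not reversible. What are the sharp rates for reversible reference chains?
- Our subroutines draw their own coins. Can a sampler with bounded memory do better if it may choose the coins that they receive?
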